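# Learning Time of Data-driven Repetitive Control for Well-conditioned Periodic Plants of Unrestricted Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven repetitive controllers learn to reject a periodic disturbance from measurements of an unknown periodic plant. With $P$ samples per period, designs that rely on a persistently exciting lifted input need at least $P$ periods of data. This paper bounds how much of that cost is unavoidable. The plants considered are single-input single-output, of known period and unrestricted order, exponentially stable, and stably invertible with condition number at most $\kappa$. Outputs carry Gaussian noise and inputs are polynomially bounded. For fixed $\kappa\ge10^7$ and large $P$, every controller needs $P^{1/2-7/\ln\kappa}$ periods in the worst case merely to halve the error, even with randomisation and feedback at every sample. Conversely, for fixed $\kappa\ge2$ and large $P$, any fixed accuracy is reached in $P^{1/2-c/(\kappa\ln\kappa)}$ periods without resetting the plant. The exponent is therefore below $1/2$ for each $\kappa$ and tends to $1/2$ as $\kappa$ grows. Without noise and input bounds, feedback learns the hard plants in three periods, whilst controllers that update once per period still obey the lower bound.

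## I. INTRODUCTION

Repetitive control removes periodic errors by placing a model of the disturbance in the loop [1], [2]. Its design traditionally also requires a model of the plant. Such a model is particularly hard to obtain when the dynamics are of high order and vary over the period.

Data-enabled Predictive Repetitive Control (DeePRC), proposed by Dinkla, Oomen, Mulders and van Wingerden [3], replaces the plant model by data. Following [4], it lifts a linear periodically time-varying (LPTV) plant to a linear time-invariant (LTI) one, and it then uses an extension of Willems' fundamental lemma [5]. The price is a long experiment. A lifted input has at least $P$ components, so persistency of excitation takes at least $P$ periods.

Additional structure can remove this cost. Periodic plants of low order and short lag can be identified phase by phase [6]. For LTI plants of any order, a time-reversed experiment evaluates the adjoint [7], so the number of gradient steps is governed by the condition number and not by $P$. Time reversal does not produce the adjoint of an LPTV plant. It is therefore natural to ask whether good conditioning alone permits fast learning of periodic plants.

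Existing lower bounds do not answer this question. The closest result is due to Dereziński, Epperly and Meyer [8], who show that halving the residual of a $P\times P$ orthogonal system takes $P/2$ products if the adjoint is unavailable; see also [9]. Their matrices do not describe a causal plant with a causal inverse, and a query in their model cannot use feedback. Chen et al. [10] characterise the adjoint-free cost for normal matrices through the location of the eigenvalues. The hard plants below have a single, positive eigenvalue, so their difficulty has another origin.

The main contribution of this paper is a pair of polynomial bounds on the learning time of stable, stably invertible, single-input single-output LPTV plants of unrestricted order. Both bounds hold at a fixed condition number $\kappa$ and a fixed accuracy, and both exponents tend to $1/2$ as $\kappa\to\infty$. The lower bound requires $\kappa$ to exceed a large absolute constant. In the presence of noise it covers all controllers with polynomially bounded inputs, and so it rules out a learning time that is independent of $P$. The upper bound improves more than quadratically on the $P$ periods of the lifted fundamental lemma. It is asymptotic in $P$, and its constants are too large for direct use.

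Section II defines the plant class and the learning time. Section III-A states the main result. Section III-B constructs the hard plants, Section III-C proves the lower bound, and Section III-D develops the controller. Section IV examines the role of noise in the choice, discussed in [3], between updating once per period and once per sample. Section V concludes.

## II. PRELIMINARIES

### A. Periodic Plant Model

Consider a plant of arbitrary finite order with scalar input and output,
$$x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tu_t+d_t+w_t,\qquad x_0=0 .$$
The coefficients and the disturbance $d_t$, which is referred to the output, are $P$-periodic. The noise $w_t$ is a zero-mean Gaussian sequence, possibly coloured. The controller cannot reset the state.

Stacking the samples of period $j\ge0$ gives the lifted description
$$\mathbf y_j=\mathbf r_j+\mathbf w_j,\qquad \mathbf r_j:=\sum_{i=0}^{j}G_i\mathbf u_{j-i}+\mathbf d ,$$
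where $G_i\in\mathbb R^{P\times P}$, the matrix $G_0$ is lower triangular, and $\mathbf r_j$ is the noise-free error. It is assumed that $D_t\ne0$. The plant then has a causal inverse, whose lifted Markov parameters are denoted by $G_i'$.

**Definition 1. (Plant class):** For $\kappa\ge2$, $\rho\in(0,1)$ and $\sigma\ge0$, the class $\mathcal C(P,\kappa,\rho,\sigma)$ consists of the systems with
$$\sum_{i\ge0}\rho^{-i}\|G_i\|\le1,\qquad \sum_{i\ge0}\rho^{-i}\|G_i'\|\le\kappa,\qquad \|\mathbf d\|\le\sqrt P,$$
for which every finite segment of the noise has covariance at most $\sigma^2I$.

### B. Notation and Definitions

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\Pi_E$ is the orthogonal projector onto $E$. A Haar matrix is a uniformly distributed orthogonal matrix.

**Definition 2. (Controller):** A controller is a measurable rule that selects $u_t$ from $y_0,\dots,y_{t-1}$ and an independent random seed. It may depend on the class parameters and the desired accuracy. It is called *lifted* if $\mathbf u_j$ depends only on the seed and on $\mathbf y_0,\dots,\mathbf y_{j-1}$.

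**Definition 3. (Learning time):** The learning time $N(P,\kappa,\rho,\sigma,\varepsilon)$ is the least $T$ for which some controller that always keeps $\|\mathbf u_j\|\le P$ achieves
$$\Pr\big(\|\mathbf r_j\|\le\varepsilon\sqrt P\ \text{ for all } j\ge T\big)\ge 2/3$$
on every system in $\mathcal C(P,\kappa,\rho,\sigma)$.

## III. THE LEARNING TIME OF REPETITIVE CONTROL

This section states the two bounds and then proves them in turn.

### A. Main Result

**Theorem 1 (Learning time).** *There is an absolute constant $c>0$ with the following property. Fix $\kappa\ge2$, $\rho\in(0,1)$, $\sigma>0$ and $\varepsilon\in(0,1/2]$. For all sufficiently large $P$:*

*(i) $N\le P^{1/2-c/(\kappa\ln\kappa)}$;*

*(ii) if $\kappa\ge10^7$, then $N\ge P^{1/2-7/\ln\kappa}$.*

Part (ii) follows from Theorem 2 and part (i) from Theorem 3. The particular input bound in Definition 3 is immaterial. Theorem 2 allows any polynomial bound, and Theorem 3 uses inputs of root-mean-square value at most $2\kappa$.

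### B. Constructing a Plant that is Slow to Learn

The plant hides a long chain of unknown rotations that must be traversed in order, as in pointer chasing [11]. Encoding a sequence of operations in a matrix inverse is a familiar device [12]. However, a plain chain of length $L$ has condition number of order $L$, and damping the chain extinguishes the signal. This obstacle is overcome by nesting, at every scale, the error-cancelling arrangement of Black's feedforward amplifier [13].

#### 1) A long chain with bounded condition number

Fix an integer $K\ge25$ and put $\lambda=2\sqrt K$. The weighted directed graphs below have ordered vertices, and each vertex has an integer *height*. The first vertex is the source and the last is the sink.

- $\mathsf W_0$ is a single vertex.
- $\mathsf C_s$ consists of $K$ successive copies of $\mathsf W_{s-1}$. An edge of weight 1 joins the sink of each copy to the source of the next. This edge rises by one unit of height if $s=1$, and it is level if $s\ge2$.
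- $\mathsf W_s$ consists, in this order, of a new source, two copies $\mathsf C',\mathsf C''$ of $\mathsf C_s$ at the same heights, and a new sink. The new source lies at the bottom height and the new sink at the top height.

Writing in and out for sources and sinks, the five new edges of $\mathsf W_s$ are
$$\mathrm{in}\xrightarrow{1/\lambda}\mathrm{in}',\quad \mathrm{in}\xrightarrow{\lambda}\mathrm{in}'',\quad \mathrm{out}'\xrightarrow{-\lambda^2}\mathrm{in}'',\quad \mathrm{out}'\xrightarrow{\lambda}\mathrm{out},\quad \mathrm{out}''\xrightarrow{1/\lambda}\mathrm{out}.$$
The third edge falls and the other four are level. The copy $\mathsf C''$ receives the amplified error of $\mathsf C'$ and cancels it at the sink.

For $s\ge1$, induction shows that $\mathsf C_s$ and $\mathsf W_s$ span $L_s=(K-1)K^{s-1}$ units of height. It also shows that $\mathsf W_s$ has at most $(3K)^s$ vertices, and that each unit step in height is crossed by $2^{s+1}-1\le3^s$ of its edges.

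Let $\Gamma$ be the unit lower triangular matrix whose entry $(\nu,\nu')$ below the diagonal is minus the weight of the edge $\nu'\to\nu$ in $\mathsf W_S$.

**Lemma 1.** *For every $S\ge1$, $\|\Gamma\|\le5K$ and $\|\Gamma^{-1}\|\le66K^2$. The last row of $\Gamma^{-1}$ has first entry 1 and squared norm at most $8/3$.*

*Proof.* The absolute row and column sums of $\Gamma$ are at most $1+\lambda+\lambda^2\le5K$, which proves the first bound.

The equation $\Gamma u=f$ says that $u_\nu$ equals $f_\nu$ plus the weighted values of the predecessors of $\nu$. Every graph has gain 1 from source to sink, since by induction the three routes through $\mathsf W_s$ contribute $1+1-1$.

For a copy $I$ of one of the graphs, let $a_I$ be the value at its sink produced by the forcing inside $I$ alone. Let $b_I$ be the inflow to its source from outside. The source then has value $f_{\rm in}+b_I$, and the sink has value $a_I+b_I$. For a chain $\mathsf C$ with parts $I_1,\dots,I_K$,
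$$a_{\mathsf C}=\sum_ia_{I_i},\qquad b_{I_i}=b_{\mathsf C}+\sum_{i'<i}a_{I_{i'}} .$$
For a copy $\mathsf W$ of $\mathsf W_s$ with $s\ge1$, the five weights give
$$a_{\mathsf W}=f_{\rm in}+f_{\rm out}+\frac{a_{\mathsf C''}}{\lambda},\qquad b_{\mathsf C'}=\frac{b_{\mathsf W}+f_{\rm in}}{\lambda},\qquad b_{\mathsf C''}=-\lambda^2a_{\mathsf C'} .$$
The squared norm $\theta_s$ of the functional $f\mapsto a_{\mathsf W_s}$ thus satisfies $\theta_0=1$ and $\theta_s=2+\theta_{s-1}/4$. This proves the claim on the last row.

Let $\alpha_s$ and $\beta_s$ be the Euclidean norms of $(a_I)$ and $(b_I)$ over all copies $I$ of $\mathsf W_s$. Let $\varphi_s$ be the norm of $f$ on their sources and sinks, so that $\sum_s\varphi_s^2=\|f\|^2$. Then $\alpha_0=\varphi_0$, $\beta_S=0$, and the Cauchy–Schwarz inequality gives
$$\alpha_s\le\sqrt2\,\varphi_s+\tfrac12\alpha_{s-1},\qquad \beta_{s-1}\le\tfrac12(\beta_s+\varphi_s)+5K^2\alpha_{s-1}.$$
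Taking Euclidean norms over $s$ yields $\|\alpha\|\le3\|f\|$ and $\|\beta\|\le31K^2\|f\|$. Every vertex is the source or sink of a copy of some $\mathsf W_s$. Hence $\|u\|\le\|f\|+\|\alpha\|+2\|\beta\|\le66K^2\|f\|$. ∎

#### 2) Hiding the chain in a periodic plant

For large $P$, set
$$S=\Big\lfloor\frac{\ln P}{2\ln K}\Big\rfloor,\quad L=L_S,\quad k=\Big\lfloor\frac{P}{(3K)^S}\Big\rfloor,\quad T=\big\lfloor(K/13)^S\big\rfloor,\quad n=3^ST. \tag{1}$$
Since $k\ge\lfloor(K/3)^S\rfloor$, it follows that, as $P\to\infty$,
$$\frac{n\ln P}{k}\to0,\qquad \frac{12^ST}{L}\to0. \tag{2}$$

Draw independent $k\times k$ Haar matrices $Q_1,\dots,Q_L$, and put $O_\ell=Q_\ell\cdots Q_1$ and $O_0=I$. Assign $k$ consecutive samples of the period to each vertex of $\mathsf W_S$, in the order of the vertices. For vertices $\nu,\nu'$ at heights $\ell,\ell'$, define the corresponding block of $G_0$ as
$$(5K)^{-1}\,\Gamma_{\nu\nu'}\,O_\ell O_{\ell'}^\top. \tag{3}$$
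On the remaining samples let $G_0=(5K)^{-1}I$, and let $G_i=0$ for $i\ge1$. Fix a unit vector $\xi_0\in\mathbb R^k$. Let $\mathbf d$ equal $\sqrt P\,\xi_0$ on the source block and zero elsewhere. Take white noise of variance $\sigma^2$.

The diagonal blocks of (3) are multiples of the identity, so $G_0$ is lower triangular. It is realised by a state that stores the inputs of the current period. The matrix (3) is orthogonally similar to $(5K)^{-1}\Gamma\otimes I$. By Lemma 1, the plant belongs to $\mathcal C(P,330K^3,\rho,\sigma)$ for every $\rho$.

### C. A Lower Bound for Arbitrary Controllers

**Theorem 2 (Lower bound).** *Fix $K\ge25$ and $p\ge1$, and consider the random plant (3). Suppose that either*

*(a) $\sigma\ge P^{-p}$ and the controller always keeps $\|\mathbf u_j\|\le P^p$; or*

*(b) the controller is lifted, with any $\sigma\ge0$ and no input bound.*

*Then, with $T$ as in (1) and uniformly over such controllers,*
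$$\Pr\big(\|\mathbf r_j\|\le\tfrac12\|\mathbf d\|\ \text{ for some } j<T\big)\to0\qquad(P\to\infty).$$

The proof tracks how much is known about the vectors $\xi_\ell:=O_\ell\xi_0$. Throughout, $P$ is large enough for the ratios in (2) to be as small as required. In particular, $n\le k/4$.

#### 1) Experiments as queries

Just before the samples of a vertex are taken, evaluate all edges that enter it. A rising edge makes one *forward query*, which is a product with some $Q_\ell$. A falling edge makes successive *backward queries*, which are products with $Q_\ell^\top$, one for each step that it crosses. Level edges make no query. This schedule is deterministic, and each $Q_\ell$ is queried at most $n$ times in $T$ periods.

The *past* consists of the seed, the noise so far, and all queries and answers so far. It determines $Q_\ell$ on a subspace $E_\ell$ with image $F_\ell=Q_\ell E_\ell$. A query either reveals nothing or adds a pair of unit vectors $z\perp E_\ell$ and $v=Q_\ell z\perp F_\ell$.

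Given the past, the $Q_\ell$ are independent and uniform among the orthogonal matrices that agree with the answers. This follows by induction from the invariance of Haar measure, as in [8, Th. 3.1]. Thus, in a forward query, $z$ is determined by the past and $v$ is uniform on the unit sphere of $F_\ell^\perp$. In a backward query, $v$ is determined and $z$ is uniform on the unit sphere of $E_\ell^\perp$.

In case (a), one modification is made. With $\delta=P^{-p-2}$, the argument of a forward query is replaced by its projection onto $E_\ell$ whenever its distance to $E_\ell$ is less than $\delta$. Each of at most $P^2$ replacements shifts the conditional mean of one output block by at most $\delta$. By the chain rule, the Kullback–Leibler divergence between the two joint laws of plant and data is at most $P^2\delta^2/(2\sigma^2)$. By Pinsker's inequality, all probabilities change by at most $1/P$. It therefore suffices to study the modified process, with $\mathbf r_j$ still defined as $G_0\mathbf u_j+\mathbf d$.

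Define
$$\hat Q_\ell=Q_\ell\Pi_{E_\ell},\qquad \hat\xi_\ell=\hat Q_\ell\cdots\hat Q_1\xi_0,\qquad a_\ell=\|\hat\xi_\ell\|^2,\qquad b_\ell=a_{\ell-1}-a_\ell=\|\Pi_{E_\ell^\perp}\hat\xi_{\ell-1}\|^2 .$$
The vector $\hat\xi_\ell$ is the conditional mean of $\xi_\ell$. Hence $\bar a_\ell:=\mathbb E a_\ell$ is nondecreasing in time, and it is nonincreasing in $\ell$. The *yield* of a query to $Q_\ell$ is
$$\mu=\langle z,\hat\xi_{\ell-1}\rangle^2\le b_\ell,$$
where $z=0$ if the query reveals nothing.

#### 2) Progress requires forward queries

Falling edges cross many heights at once. The next lemma shows that they are nevertheless of little use.

**Lemma 2.** *Consider a stretch of the schedule in which no $Q_\ell$ with $\ell\le\ell_0$ is queried, and let $m>\ell_0$. Let $Y_m$ be the expected total yield of the forward queries to $Q_m$ in this stretch. Then $\bar a_m$ increases by at most*
$$\frac{2n}{k}\,(\bar a_{\ell_0}-\bar a_m)^{\rm start}+\frac32Y_m .$$

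*Proof.* For $\ell_0<\ell\le m$, define
$$c_\ell=1+\frac2k\|\hat Q_m\cdots\hat Q_\ell\|_F^2,\qquad \Phi=\sum_{\ell_0<\ell\le m}b_\ell c_\ell .$$
The $c_\ell$ are nondecreasing in $\ell$ and satisfy $1\le c_\ell\le1+2n/k\le3/2$. Hence
$$a_{\ell_0}-a_m\le\Phi\le(1+2n/k)(a_{\ell_0}-a_m). \tag{4}$$

Queries above $m$ do not affect $\Phi$. Suppose that a query adds $vz^\top$ to $\hat Q_\ell$ with $\ell\le m$. This increment has conditional mean zero. Put $\omega=\|\hat Q_m\cdots\hat Q_{\ell+1}v\|^2$, so that $\omega=1$ if $\ell=m$. The terms $b_ic_i$ change as follows.

- For $i<\ell$, $b_i$ is unchanged and $c_i$ is convex in $\hat Q_\ell$. These terms do not decrease in conditional mean.
- For $i=\ell$, $b_\ell$ decreases by $\mu$, and $c_\ell$ increases to $c'=c_\ell+2\omega/k$.
- The terms with $i>\ell$ sum to an unchanged quadratic form evaluated at $\hat\xi_\ell$. Its value at $v$ is at least $(1-\omega)c_{\ell+1}$, and $\hat\xi_\ell$ receives the zero-mean increment $\langle z,\hat\xi_{\ell-1}\rangle v$.

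Conditionally on the past, therefore,
$$\mathbb E\,\Delta\Phi\ge\mathbb E\Big[(b_\ell-\mu)\frac{2\omega}{k}-\mu c_\ell+\mu(1-\omega)c_{\ell+1}\Big], \tag{5}$$
where the last term is absent if $\ell=m$.

For a forward query with $\ell=m$, (5) is at least $-3\mu/2$.

For a forward query with $\ell<m$, the yield $\mu$ is determined by the past. Uniformity of $v$ gives
$$\mathbb E\,\omega=\frac{k\,(c_{\ell+1}-c_\ell)}{2(k-\dim F_\ell)}\le\frac23(c_{\ell+1}-c_\ell).$$
Since $c_{\ell+1}\le3/2$, (5) is nonnegative.

For a backward query, $\omega$ is determined by the past and $\mathbb E\mu\le4b_\ell/(3k)$. Moreover, $c'\le3/2$, and $c'\le c_{\ell+1}$ if $\ell<m$. Hence (5) is at least $\omega\,(2b_\ell/k-c'\,\mathbb E\mu)\ge0$.

Over the stretch, $\mathbb E\Phi$ thus decreases by at most $3Y_m/2$, and $a_{\ell_0}$ is constant. The claim follows from (4). ∎

#### 3) Feedback cannot relay a new direction

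Inside a copy of $\mathsf C_1$, the controller sees the answer to one forward query, sample by sample, whilst it composes the next query. This is the only step at which noise and input bounds matter.

**Lemma 3.** *Let a forward query to $Q_\ell$ reveal $v$, and let $z'$ be the new direction of the next query in the same copy of $\mathsf C_1$. Conditionally on the past before $v$ is revealed,*
$$\mathbb E\langle z',v\rangle^2\le C_p\,\frac{n\ln P}{k},$$
*where $C_p$ depends only on $p$.*

*Proof.* In case (b), $z'$ is determined by the past, so the expectation is at most $1/(k-n)$.

In case (a), write $E=E_{\ell+1}$ and $F=F_\ell$. The next query is the input $u\in\mathbb R^k$ on the block that the rising edge enters. After removal of known terms, the output on this block is $o=\beta v+\sigma e$. Here $|\beta|\le P^p$ is known and $e$ is standard Gaussian. Thus $u=\phi(o)$, where $\|\phi\|\le P^p$ and $\phi_i$ depends only on $o_1,\dots,o_{i-1}$. Either $z'=0$, or $z'=\tau(u-\Pi_Eu)$ is a unit vector with $0<\tau\le1/\delta$.

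Write $v=(g-\Pi_Fg)/\|g-\Pi_Fg\|$, with $g$ standard Gaussian and independent of $e$. Outside an event of probability $O(1/k)$,
$$\|\Pi_Fg\|^2=O(n\ln P),\qquad k/2\le\|g-\Pi_Fg\|^2\le\|g\|^2\le2k. \tag{6}$$

Take nets of mesh $P^{-p'}$, with $p'$ sufficiently large in terms of $p$, for the four parameters
$$\tilde\alpha\in[0,1],\qquad \tilde\tau\in[0,1/\delta],\qquad \tilde f\in F,\qquad \tilde e\in E,\qquad \|\tilde f\|,\|\tilde e\|\le P^p .$$
Their product has $P^{O_p(n)}$ points. For a fixed point, put
$$\zeta=\tilde\tau\Big(\phi\big(\beta\tilde\alpha(g-\tilde f)+\sigma e\big)-\tilde e\Big).$$
Each $\zeta_i$ depends only on earlier coordinates of $g$ and $e$. Hence $\exp(\theta\langle\zeta,g\rangle-\theta^2\|\zeta\|^2/2)$ has mean one for every real $\theta$, and
$$\Pr\big(|\langle\zeta,g\rangle|\ge x,\ \|\zeta\|\le2\big)\le2e^{-x^2/8}.$$
By a union bound, with probability at least $1-1/k$, every net point with $\|\zeta\|\le2$ satisfies $\langle\zeta,g\rangle^2=O_p(n\ln P)$.

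On the event (6), replace $v$ in $o$ by $\tilde v=\tilde\alpha(g-\tilde f)$, using the net points nearest to $1/\|g-\Pi_Fg\|$ and $\Pi_Fg$. Given $g$, this changes the law of $o$ by at most $|\beta|\,\|v-\tilde v\|/\sigma\le1/k$ in total variation. After the replacement, a nonzero $z'$ lies within $1/k$ of one of the vectors $\zeta$. Outside events of total probability $O(1/k)$, it follows that
$$\langle z',v\rangle^2\le\frac2k\big(|\langle z',g\rangle|+\|\Pi_Fg\|\big)^2=O_p\Big(\frac{n\ln P}{k}\Big).$$
The exceptional events contribute $O(1/k)$, because $\langle z',v\rangle^2\le1$. ∎

#### 4) Bounding the yield of a period

Fix a period and a copy $I$ of $\mathsf C_s$ or $\mathsf W_s$, with $s\ge1$ and bottom height $\ell_0$. The edges inside $I$ are evaluated in one stretch of the schedule. Let $Y(I)$ be the expected total yield of its forward queries. Let $B(I)=\bar a_{\ell_0}-\bar a_{\ell_0+L_s}$, evaluated at the start of the stretch.

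**Lemma 4.** *A copy of $\mathsf C_s$ satisfies $Y(I)\le4\cdot12^{s-1}B(I)$. A copy of $\mathsf W_s$ satisfies $Y(I)\le8\cdot12^{s-1}B(I)$.*

*Proof.* *The graph $\mathsf C_1$.* It makes $K-1$ forward queries in order of increasing height. Denote their pairs by $(z_\ell,v_\ell)$ and their yields by $\mu_\ell$. Let $\hat Q_\ell$, $\hat\xi_\ell$, $E_\ell$ and $b_\ell$ refer to the start of the stretch. When $Q_\ell$ is queried, the conditional mean of $\xi_{\ell-1}$ has become
$$\hat\xi_{\ell-1}+\sum_{\ell_0<i<\ell}\pm\sqrt{\mu_i}\;\hat Q_{\ell-1}\cdots\hat Q_{i+1}v_i .$$
Consequently, with the middle term absent for the first query,
$$\sqrt{\mu_\ell}\le\sqrt{b_\ell}+\sqrt{\mu_{\ell-1}}\,|\langle z_\ell,v_{\ell-1}\rangle|+\sum_{\ell_0<i<\ell-1}\sqrt{\mu_i}\,\|\Pi_{E_{i+1}}v_i\| .$$
Each $\mu_i$ is determined before $v_i$ is revealed. The factor multiplying $\sqrt{\mu_i}$ has conditional second moment at most $1/(4K^2)$, by Lemma 3, the bound $\mathbb E\|\Pi_{E_{i+1}}v_i\|^2\le n/(k-n)$, and (2). The numbers $\chi_\ell=(\mathbb E\mu_\ell)^{1/2}$ therefore satisfy
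$$\chi_\ell\le(\mathbb Eb_\ell)^{1/2}+\frac1{2K}\sum_{\ell_0<i<\ell}\chi_i .$$
This gives $\|\chi\|\le\sqrt{B(I)}+\|\chi\|/2$, and hence $Y(I)=\|\chi\|^2\le4B(I)$.

*From $\mathsf C_s$ to $\mathsf W_s$.* During the stretch, $\bar a_{\ell_0}$ is constant and $\bar a_{\ell_0+L_s}$ does not decrease. Both $B(\mathsf C')$ and $B(\mathsf C'')$ are thus at most $B(I)$. There are no other forward queries, so the factor doubles.

*From $\mathsf W_s$ to $\mathsf C_{s+1}$.* Let the parts $I_1,\dots,I_K$ have boundary heights $\ell_i=\ell_0+iL_s$. Let $\bar a_\ell$ denote the value at the start of $I$, and $\Delta_\ell$ its increase during $I$. Then $B(I_1)=\bar a_{\ell_0}-\bar a_{\ell_1}$. For $i\ge2$, monotonicity in height and in time gives
$$B(I_i)\le\bar a_{\ell_{i-2}}-\bar a_{\ell_i}+\frac1{L_s}\sum_{\ell_{i-2}<\ell\le\ell_{i-1}}\Delta_\ell .$$
Summing over $i$ and applying Lemma 2 with $2nK/k\le1$ yields
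$$\sum_iB(I_i)\le2B(I)+\frac1{L_s}\sum_{\ell_0<\ell\le\ell_K}\Delta_\ell\le3B(I)+\frac{3Y(I)}{2L_s}.$$
The factor $f=8\cdot12^{s-1}$ is at most $L_s/3$, since $K\ge25$. Hence
$$Y(I)\le f\sum_iB(I_i)\le3fB(I)+\tfrac12Y(I),$$
and so $Y(I)\le6fB(I)=4\cdot12^sB(I)$. ∎

*Proof of Theorem 2.* By Lemma 4, each period has expected forward yield at most $12^S$. Apply Lemma 2 to all $T$ periods with $\ell_0=0$, and average over $m=1,\dots,L$. At the end of the run,
$$\bar a_L\le\frac{2n}{k}+\frac{3\cdot12^ST}{2L}\to0 .$$
The conditional covariance $\Sigma_\ell$ of $\xi_\ell$ satisfies
$$\Sigma_\ell\preceq\hat Q_\ell\Sigma_{\ell-1}\hat Q_\ell^\top+\frac{\Pi_{F_\ell^\perp}}{k-n}.$$
By induction, $\Sigma_L\preceq I/(k-n)\preceq(2/k)I$.

Suppose that $\|\mathbf r_j\|\le\sqrt P/2$. Since $\mathbf u_j=G_0^{-1}(\mathbf r_j-\mathbf d)$, Lemma 1 shows that the sink block $u_j^{\rm out}$ of $\mathbf u_j$ satisfies
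$$\Big\|\frac{u_j^{\rm out}}{5K\sqrt P}+\xi_L\Big\|^2\le\frac83\cdot\frac14=\frac23 .$$
Let $\psi_j$ be $u_j^{\rm out}$ normalised, or zero if that block vanishes. Then $\langle\psi_j,\xi_L\rangle^2\ge1/3$. Success in any of the $T$ periods therefore implies
$$a_L+\sum_{j<T}\langle\psi_j,\xi_L-\hat\xi_L\rangle^2\ge\frac16 .$$
The $\psi_j$ are determined by the past at the end of the run. By Markov's inequality, this event has probability at most $6(\bar a_L+2T/k)\to0$. ∎

*Proof of Theorem 1(ii).* Take $K=\lfloor(\kappa/330)^{1/3}\rfloor\ge25$, so that $330K^3\le\kappa<330(K+1)^3\le K^5$. For large $P$, Theorem 2(a) with $p=1$ gives
$$N\ge T\ge\frac{13}{2K}\,P^{\frac12-\frac{\ln13}{2\ln K}} .$$
Since $\frac52\ln13<7$, the claim follows. ∎

### D. A Controller with Exponent Below One Half

**Theorem 3 (Upper bound).** *Fix $\kappa\ge2$, $\rho\in(0,1)$, $\sigma\ge0$ and $\varepsilon\in(0,1/2]$. For large $P$ there is a lifted controller that always keeps $\|\mathbf u_j\|\le2\kappa\sqrt P$ and has the following property. On every system in $\mathcal C(P,\kappa,\rho,\sigma)$, with probability at least $1-1/P$,*
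$$\|\mathbf r_j\|\le\varepsilon\sqrt P\qquad\text{for all } j\ge P^{1/2-c/(\kappa\ln\kappa)},$$
*where $c>0$ is an absolute constant.*

The controller identifies only short diagonal blocks of the lifted plant. It handles their coupling by experiments, using fewer steps than there are blocks. In this subsection, $O(\cdot)$ may depend on $\kappa,\rho,\sigma,\varepsilon$.

#### 1) Measuring blocks and products

Let $q$ be a large constant and put $\eta=2\sqrt q\,\rho^q$. Both $\eta$ and $\eta\sqrt q$ can be made arbitrarily small by the choice of $q$. Let $\mathbf G$ be the lower triangular input-output matrix of a window of $q$ periods.

For a partition $\pi$ of the window into intervals, possibly empty, let $\mathbf G_\pi$ be the block diagonal part of $\mathbf G$. The inverse of a diagonal block of a triangular matrix is the corresponding block of its inverse. Hence
$$\|\mathbf G_\pi\|\le1,\qquad\|\mathbf G_\pi^{-1}\|\le\kappa .$$
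Let $\pi^*$ split every period in the same way into $\lceil P/k\rceil$ intervals of length at most $k$, where $k$ is now a design parameter.

A routine computes a linear map *to accuracy $\eta$* if its error on each argument $v$ is at most $\eta\|v\|$.

**Lemma 5.** *Each of the following tasks can be performed with failure probability at most $P^{-2}$ and inputs satisfying $\|\mathbf u_j\|\le\sqrt P$, provided that earlier inputs obey the same bound.*

*(i) In the first $O(k+\ln P)$ periods, find $\hat D$ with $\|\hat D-\mathbf G_{\pi^*}\|\le1/(3\kappa)$.*

*(ii) In $O(\ln P)$ periods, find $\mathbf G_\pi v$ to accuracy $\eta$. The partition and starting time are fixed in advance, but $v$ may depend on earlier data.*

*(iii) In $O(\ln P)$ periods, find $\hat{\mathbf d}$ with $\|\hat{\mathbf d}-\mathbf d\|\le\eta\sqrt P$.*

*Proof.* (i) Apply independent random signs for $R$ periods. With $\bar{\mathbf y}$ the average output, estimate $G_0$ by
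$$\hat G=\frac1R\sum_j(\mathbf y_j-\bar{\mathbf y})\mathbf u_j^\top,$$
and keep its diagonal blocks. The disturbance cancels. For unit vectors $\alpha,\beta$, the mean of $\alpha^\top\hat G\beta$ is within $1/R$ of $\alpha^\top G_0\beta$. This quantity is a quadratic form in independent signs and standard Gaussians. Its matrix $H$ has rank at most $R$ and norm at most $(1+\sigma)/R$.

The Hanson–Wright inequality [14] bounds the probability that such a form deviates from its mean by more than $x$ by
$$2\exp\big(-c_0\min\{x^2/\|H\|_F^2,\ x/\|H\|\}\big),$$
where $c_0>0$ is absolute. Take $x=1/(12\kappa)$ and a $1/4$-net of at most $9^k$ unit vectors on each interval. The norm of a block is at most twice the largest absolute value of its bilinear form on the net. A union bound gives the claim with $R=O(k+\ln P)$.

(ii) The method is a block version of random diagonal probing [15]. If $v=0$, idle for the allotted time and return zero. Otherwise, scale $v$ to norm $\sqrt P$. Draw a diagonal matrix $\Theta$ with one independent fair sign for each interval of $\pi$. Apply zero input for $q$ periods, then apply $\Theta v$, and multiply the output of the last $q$ periods by $\Theta$. Average $R$ repetitions with fresh signs.

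In each repetition, the response to earlier inputs has norm at most $\sqrt q\,\rho^q\sqrt P=\eta\sqrt P/2$. The vectors $\Theta\mathbf G\Theta v+\Theta(\mathbf d,\dots,\mathbf d)$ are conditionally independent, with mean $\mathbf G_\pi v$ and norm at most $2\sqrt{qP}$. By the bounded differences inequality, their average is within $O(\sqrt{P\ln P/R})$ of its mean, except with probability $P^{-3}$.

The averaged noise does not involve $v$. Given the signs, it is Gaussian with covariance at most $\sigma^2I/R$. Its norm is therefore $O(\sqrt{P/R})$, except with probability $P^{-3}$. Thus $R=O(\ln P)$ suffices.

(iii) Apply zero input, wait $q$ periods, and average $R$ further periods. The same estimates apply. ∎

#### 2) Outrunning forward substitution

Forward substitution solves $M$ blocks in $M$ steps. A bounded condition number allows a fixed fraction of these steps to be omitted. The argument uses exponential time weights, which are classical in learning control [16].

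**Lemma 6.** *Let $h\ge40\kappa$ be an integer and $M=h^2$. Let $A$ be block lower triangular with $M$ block rows, $\|A\|\le2$ and $\|A^{-1}\|\le2\kappa$. Write $A_\tau$ for its $\tau$-th block subdiagonal part. There is a matrix $X$ with*
$$\|X-A^{-1}\|\le8\kappa\,2^{-h}$$
*that can be applied using $M-h$ products with $A_0^{-1}$ and at most $M^2$ products with the $A_\tau$, $\tau\ge1$. If these products have accuracy $\eta'\le1$, then $X$ is computed to accuracy $M^{4M}\eta'$.*

*Proof.* Let $A(z)=\sum_\tau z^\tau A_\tau$. For $z\ne0$ this equals $Z_zAZ_z^{-1}$, where $Z_z=\operatorname{diag}(zI,\dots,z^MI)$. Both $A(z)$ and its inverse are polynomials in $z$. By the maximum principle,
$$\|A(z)\|\le2,\qquad\|A(z)^{-1}\|\le2\kappa\qquad(|z|\le1).$$

Put $r=1/2+1/h$ and $\Delta=A(r)-A(1/2)$. Cauchy's estimate gives $\|\Delta\|\le5/h$. Define
$$B(z)=A(z/2)+z\Delta,$$
so that $B(0)=A_0$ and $B(1)=A(r)$. For $|z|\le2$ one has $\|z\Delta\|\le1/(4\kappa)$, and hence $\|B(z)^{-1}\|\le4\kappa$. The Taylor coefficients $V_i$ of $B(z)^{-1}$ therefore satisfy $\|V_i\|\le4\kappa2^{-i}$. Set
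$$X=Z_r^{-1}\Big(\sum_{i<M-h}V_i\Big)Z_r .$$
Since $1+2/h\ge2^{2/h}$,
$$\|X-A^{-1}\|\le r^{-M}\,8\kappa\,2^{h-M}=8\kappa\,2^h(1+2/h)^{-M}\le8\kappa\,2^{-h}.$$

The vectors $v_i=V_iZ_rv$ follow from
$$v_0=A_0^{-1}Z_rv,\qquad v_i=-A_0^{-1}\Big(\Delta v_{i-1}+\sum_{\tau=1}^i2^{-\tau}A_\tau v_{i-\tau}\Big), \tag{7}$$
where $\Delta=\sum_{\tau\ge1}(r^\tau-2^{-\tau})A_\tau$. This gives the stated numbers of products.

Finally, $\|A_0^{-1}\|\le2\kappa$ and $\|A_\tau\|\le2$. A step of (7) thus multiplies the largest norm so far, and the largest error so far, by at most $M^3$. It adds an error of at most $M^3\eta'$ times that norm. Summing the $v_i$ and applying $Z_r^{-1}$ gives accuracy $2^MM^{3M+2}\eta'\le M^{4M}\eta'$. ∎

#### 3) Compounding the saving

A *solver for $\pi$* is a routine that maps each $v$ to some $u$ with $\|\mathbf G_\pi u-v\|\le\|v\|/2$. By Lemma 5(i), $\hat D^{-1}$ is a solver for $\pi^*$ that requires no further experiment.

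A solver can be refined. Start from $u=0$, measure the residual using a product of accuracy $\eta\le1/(12\kappa)$, and add the solver's correction. While the true residual has norm $R_i\le\|v\|$, one has $\|u\|\le2\kappa\|v\|$ and $R_{i+1}\le R_i/2+3\kappa\eta\|v\|$. Hence
$$R_i\le(2^{-i}+6\kappa\eta)\|v\|. \tag{8}$$

**Lemma 7.** *Let $h=\lceil C_0\kappa\rceil$, with $C_0\ge40$ a sufficiently large absolute constant, and let $\gamma=1/(4h\ln h)$. Suppose that $\eta$ is sufficiently small in terms of $\kappa$, and that $\pi^*$ has $m$ intervals. Given $\hat D$, there is a solver for the whole window that uses $O(m^{1-\gamma})$ products $\mathbf G_\pi v$ of accuracy $\eta$, in a fixed schedule.*

*Proof.* Let $M=h^2$. Starting from any partition $\pi_0$, form $\pi_1,\dots,\pi_M$ by repeatedly merging $M$ consecutive intervals. Set $X_0=\mathbf G_{\pi_0}^{-1}$, and obtain $X_s$ by applying Lemma 6 to
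$$A=X_{s-1}^{-1}+\mathbf G_{\pi_s}-\mathbf G_{\pi_{s-1}} .$$
Here block $i$ collects the $i$-th subinterval of every interval of $\pi_s$. By (7), each $X_s$ is block diagonal with respect to $\pi_s$. Thus $A_0^{-1}=X_{s-1}$. A product with $A_\tau$, $\tau\ge1$, is obtained to accuracy $\eta$ from at most $M$ products with $\mathbf G_{\pi_s}$, one for each block.

By induction on $s\le M$,
$$\|X_s^{-1}-\mathbf G_{\pi_s}\|\le64s\kappa2^{-h}\le\frac1{8\kappa}.$$
Indeed, the bound for $s-1$ verifies the hypotheses of Lemma 6. That lemma then gives $\|X_s^{-1}\|\le4$ and $\|X_s^{-1}-A\|\le64\kappa2^{-h}$. In particular, $\|X_M\|\le2\kappa$ and $\|I-\mathbf G_{\pi_M}X_M\|\le1/4$.

Put $b=M^M$. Applying $X_M$ takes $(M-h)^M\le be^{-h}$ applications of $X_0$ and $O(1)$ other products. If all of these have accuracy $\eta_0=M^{-4M^2}/4$, then $X_M$ is computed to accuracy $1/4$. The result is a solver for $\pi_M$.

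Assume that $\eta\le\eta_0/(12\kappa^2)$. By (8), $X_0$ is computed to accuracy $\eta_0$ with $\lceil\log_2(2\kappa/\eta_0)\rceil$ calls to a solver for $\pi_0$. This number is at most an absolute multiple of $h^4\ln h$, and so it is at most $e^{h/2}$ when $C_0$ is large.

Merging $b$ intervals therefore costs at most $be^{-h/2}=b^{1-\gamma}$ calls to the previous solver, plus $O(1)$ products. Starting from $\pi^*$ and repeating this $\lceil\log_bm\rceil$ times proves the lemma. ∎

*Proof of Theorem 3.* Take $k=\lceil P^{1/2-\gamma/4}\rceil$, and obtain $\hat D$ and $\hat{\mathbf d}$ from Lemma 5. Apply the solver of Lemma 7 to $-(\hat{\mathbf d},\dots,\hat{\mathbf d})$, and refine it a constant number of times. By (8), this produces $v$ with
$$\|\mathbf Gv+(\mathbf d,\dots,\mathbf d)\|\le15\kappa\eta\sqrt{qP}.$$
The number of periods used is
$$O\big(k+(P/k)^{1-\gamma}\ln P\big)=O\big(P^{1/2-\gamma/4}\ln P\big).$$
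For large $P$, all measurements succeed with probability at least $1-1/P$.

Let $\hat{\mathbf u}$ be the last period of $v$, and let $\mathbf u^*=-\sum_iG_i'\mathbf d$. Then $\sum_iG_i\mathbf u^*+\mathbf d=0$. For large $q$,
$$\|\hat{\mathbf u}-\mathbf u^*\|\le\big(15\kappa^2\eta\sqrt q+\kappa\rho^q\big)\sqrt P\le\tfrac12\varepsilon\sqrt P .$$
In particular, $\|\hat{\mathbf u}\|\le2\kappa\sqrt P$. The controller applies $\hat{\mathbf u}$ in all later periods, or zero if this norm bound fails.

The steady-state error is at most $\varepsilon\sqrt P/2$. After $q$ further periods, the transient is at most $(2\kappa+1)\rho^q\sqrt P\le\varepsilon\sqrt P/2$. The total duration is below $P^{1/2-\gamma/5}$ for large $P$, and $\gamma/5\ge c/(\kappa\ln\kappa)$. ∎

Since $2\kappa\sqrt P\le P$ for large $P$, this also proves Theorem 1(i).

## IV. CASE STUDY: FEEDBACK WITHOUT NOISE

DeePRC can apply either a whole lifted input or only its first sample [3]. Under the assumptions of Theorem 1, the two kinds of implementation have the same limiting exponent $1/2$ as $\kappa\to\infty$, because the controller of Theorem 3 is lifted. With exact measurements and unbounded inputs they differ sharply. The following scheme adapts the idea behind Schalkwijk–Kailath feedback coding [17].

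**Theorem 4 (Three periods without noise).** *Let $\sigma=0$ and $\varepsilon\in(0,1/2]$, and allow unbounded inputs. There is a deterministic controller with feedback at every sample that achieves $\|\mathbf r_j\|\le\varepsilon\|\mathbf d\|$ for all $j\ge3$, on every plant in $\mathcal C(P,\kappa,\rho,0)$ with $G_i=0$ for $i\ge1$.*

*Proof.* Number the samples of a period by $t=1,\dots,P$. Put $R=4\kappa/\varepsilon$ and $v_t=R^t$. In the first period, apply zero and record $\mathbf d$. In the second, apply $v$ and record $g=G_0v$. The entries of $G_0$ are at most 1 in magnitude, and its diagonal entries are at least $1/\kappa$ in magnitude. Hence $0<|g_t|\le2R^t$.

In the third period, start from $c_0=0$ and use
$$u_t=-c_{t-1}R^t,\qquad c_t=-y_t/g_t .$$
Thereafter apply $\hat u=u+c_Pv$. The error $r=G_0\hat u+\mathbf d$ satisfies $r_t=(c_P-c_t)g_t$. Thus $r_P=0$, and for $t<P$ one has $\hat u_{t+1}=(c_P-c_t)R^{t+1}$. Therefore
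$$\|r\|\le\frac2R\|\hat u\|\le\frac\varepsilon2\big(\|\mathbf d\|+\|r\|\big),$$
which gives $\|r\|\le\varepsilon\|\mathbf d\|$. ∎

Theorem 4 applies to the plants (3). By Theorem 2(b), every lifted controller needs polynomially many periods on those plants, even without noise. Theorem 2(a) shows that the speed of Theorem 4 cannot be retained with a polynomial dynamic range.

## V. CONCLUSIONS AND FUTURE WORK

Stability, stable invertibility and a bounded condition number do not make a periodic plant of unrestricted order quick to learn. For single-input single-output plants with Gaussian noise and polynomially bounded inputs, the worst-case number of periods grows as a power of $P$ once $\kappa\ge10^7$. The exponent is strictly below $1/2$ and approaches $1/2$ as $\kappa$ grows. Most of the data demanded by a lifted fundamental lemma are therefore avoidable for large $P$, but a polynomial amount is not.

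The bounds do not determine the exponent at a given $\kappa$, and it remains open whether the exponent is positive for condition numbers close to one. Further questions are the joint dependence on period and plant order, and whether the upper bound can be attained with practical constants.
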